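# CRITICAL FORGETTING FACTORS OF THE RLS ALGORITHM FOR STATE SPACE REGRESSORS WITH INTERMITTENT INPUT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the input of an adaptive filter pauses, the $P$-matrix of the recursive least squares (RLS) algorithm with forgetting factor $\lambda$ winds up. We determine when this makes the moments of the tracking error diverge. The regressors are the stationary output of a stable single-input linear system. A pause continues with probability $q$ at each step, and the non-zero input values have a bounded density that stays away from zero near the origin. The disturbances are independent of the input, and all driving signals have moments of every order. We impose a rank condition, which holds for delay lines having at least as many taps as there are poles outside the circle of radius $\sqrt\lambda$. Non-real poles outside that circle must be simple. We prove that: (1) the error moments of order below an explicit number $p^*$ are bounded, and those above it grow exponentially; (2) the $P$-matrix has its own explicit critical order; (3) for a delay line with $d$ taps and pole radius $\rho\le\sqrt\lambda$, the critical forgetting factor is $q$ for the mean of $P$ but $\max\{q^{2d/(2d-1)},\rho\sqrt q\}$ for the mean square error.

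KEY WORDS: Least squares; Forgetting factor; Estimator wind-up; Moment stability; State space regressors

## 1. INTRODUCTION

Let observations be generated by the drifting regression

$$y(t)=\varphi^{\mathrm T}(t)\theta(t-1)+e(t),\qquad \theta(t)=\theta(t-1)+\gamma w(t),\qquad t\ge1 \tag{1}$$

with $\varphi(t)\in\mathbb R^d$ and $\gamma\ge0$. The RLS algorithm with forgetting factor $\lambda=1-\mu\in(0,1)$ is

$$\hat\theta(t)=\hat\theta(t-1)+\mu P(t)\varphi(t)[y(t)-\varphi^{\mathrm T}(t)\hat\theta(t-1)] \tag{2}$$

$$R(t)=\lambda R(t-1)+\mu\varphi(t)\varphi^{\mathrm T}(t),\qquad P(t)=R^{-1}(t) \tag{3}$$

where $\theta(0)$, $\hat\theta(0)$ and $R(0)>0$ are deterministic. The tracking error is $\tilde\theta(t)=\theta(t)-\hat\theta(t)$.

Guo, Ljung and Priouret$^1$ control this error through the moments of $P(t)$. They remark that for a scalar i.i.d. regressor, equal to 0 with probability $q$ and to 1 otherwise, $EP(t)$ has a critical point at $\lambda=q$. In their next remark they turn to regressors produced by a state space model. In the scalar example, however, the estimate is a weighted average of the observations and the initial guess, so a large $P(t)$ does no harm. This raises a question. *If a state space model is driven by an input that pauses, where is the critical point for the estimate, and how does it depend on the dynamics?*

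We answer this under conditions (I), (N) and (S) of Section 2. These ask for a single input with continuous amplitudes, independent disturbances, a rank condition, and simplicity of the slowly decaying non-real poles. The critical moment order is the smallest of three numbers, given in (6). Each belongs to one way in which wind-up is converted into error.

* *Onset.* A pause ends with a small input sample followed by an ordinary one. The algorithm deconvolves them, dividing by the small sample once for every direction that has wound up.
* *Free decay.* During a pause the regressor decays along a mode. This is most harmful when the pole has modulus $\sqrt\lambda$.
* *Cancellation.* The last inputs before a pause almost cancel a slowly decaying mode.

The analyses in References 1–4 give sufficient conditions for bounded error, based on bounds for the inverse of the weighted regression matrix. Bittanti and Campi$^5$ tie mean square boundedness of the error to $L_1$-boundedness of $P(t)$ in their own stochastic framework. Under our assumptions these two properties can have different critical points (Corollary 1). Tsakalis$^6$ constructs worst-case bursts under poor excitation, and Lai and Bernstein$^7$ give robustness bounds under persistent excitation. Stewart$^8$ showed that, for a fixed regression matrix, weighted least squares is bounded uniformly in the weights. We know of no published exact threshold for the error with dynamically generated regressors.

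Critical values caused by geometric waiting times are familiar from Kalman filtering with intermittent observations.$^{9-11}$ There the Riccati matrix is the error covariance, whereas $P(t)$ is not. The covering argument in Appendix I is a standard device for inverse moments of regression matrices.$^{12}$

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. THE REGRESSORS AND THE EXCURSIONS OF $P(t)$

The regressors are the stationary output of

$$x(t)=Ax(t-1)+B\eta(t),\qquad \varphi(t)=Cx(t),\qquad t\in\mathbb Z \tag{4}$$

Here $x(t)\in\mathbb R^n$, the input $\eta(t)$ is scalar, $(A,B)$ is controllable, and the eigenvalues of $A$ (the *poles*) lie in the open unit disc. A direct term from $\eta$ to $\varphi$ can be included by appending $\eta$ to the state.

**(I)** $\eta(t)=s(t)\zeta(t)$. The sequence $s$ is a stationary Markov chain on $\{0,1\}$ that moves to 0 with probability $q$ from state 0 and with probability $q'$ from state 1, where $0<q'\le q<1$. The $\zeta(t)$ are i.i.d., independent of $s$, and have moments of all orders. Their density is bounded, and is bounded away from zero near the origin.

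**(N)** The sequences $e$, $w$ and $(s,\zeta)$ are mutually independent. The $e(t)$ are i.i.d. and not constant, and $\sup_tE(|e(t)|^p+|w(t)|^p)<\infty$ for every $p>0$.

Time $t$ is *silent* if $s(t)=0$ and *active* otherwise. The choice $q'=q$ gives an i.i.d. input, while $q'<q$ gives bursts of activity. In both cases any $l$ given times are all silent with probability at most $q^l$.

For a pole $a$, let $m_a$ be its multiplicity and $\Pi_a$ its spectral projection. Put $\nu_a=1$ if $a$ is real and $\nu_a=2$ otherwise. Define $\omega_a\in(0,\infty]$ by $|a|^2=\lambda^{\omega_a}$. The pole is *slow* if $|a|^2>\lambda$ and *fast* otherwise. Set

$$\Pi_s=\sum_{a\ \mathrm{slow}}\Pi_a,\qquad \Pi_f=I-\Pi_s,\qquad r=d-\operatorname{rank}\Pi_s,\qquad F=\{\beta\in\mathbb R^d:\beta^{\mathrm T}C\Pi_s=0\}$$

Thus $F$ consists of the directions in which no slow mode is seen.

**(S)** (a) We have $r\ge0$, and the only $\beta\in F$ with $\beta^{\mathrm T}CA^iB=0$ for all $0\le i<r$ is $\beta=0$. (b) Non-real slow poles are simple.

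Since $\dim F\ge r$ always holds, (a) gives $\dim F=r$. It follows that $C$ has full row rank and that:

**(S1)** every linear form on the range of $\Pi_s$ is the restriction of some $\beta^{\mathrm T}C$;

**(S2)** the map $\beta\mapsto(\beta^{\mathrm T}CA^iB)_{0\le i<r}$ is a bijection from $F$ onto $\mathbb R^r$.

Call a pole *visible* if it is slow, or if $\beta^{\mathrm T}C\Pi_a\ne0$ for some $\beta\in F$. Define

$$\kappa=\frac{2\log q}{\log\lambda},\qquad \Delta=\min\Big\{1,\ \min_{a\ \mathrm{visible}}|1-\omega_a|\Big\} \tag{5}$$

With $1/0=\min\emptyset=\infty$, the critical orders of $|\tilde\theta(t)|$ and $\|P(t)\|^{1/2}$ will be shown to be, respectively,

$$p^*=\min\Big\{\kappa+\frac1r,\quad \frac{\kappa}{1-\Delta},\quad \kappa+\min_{a\ \mathrm{slow}}\frac{\nu_a(1-\omega_a)}{m_a}\Big\} \tag{6}$$

$$p_P=\kappa\ \text{ if } r\ge1,\qquad p_P=p^*\ \text{ if } r=0 \tag{7}$$

### Examples

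*Full state.* If $C=I$, then (S)(a) holds for every $\lambda$, by controllability of the fast part of (4). All poles are visible. This covers FIR and Laguerre models.$^{13}$

*Delay line with ARMA input.* Let $\varphi(t)$ hold the last $d$ outputs of a stable rational filter $G(z)$ driven by $\eta$, where $z$ is the delay and $G(0)\ne0$. Take a minimal realization, and identify $\beta$ with a polynomial $\beta(z)$ of degree less than $d$. Then $\beta\in F$ exactly when $\prod_{a\ \mathrm{slow}}(1-az)^{m_a}$ divides $\beta(z)$. The quotient has degree less than $r$, so $\beta(z)G(z)=O(z^r)$ forces $\beta=0$. Hence (S)(a) holds whenever there are at most $d$ slow poles, counted with multiplicity. If there are fewer than $d$, every non-zero pole is visible.

### Least squares form of the error

Put $\tau=\lambda^{\Delta/2}\in[\sqrt\lambda,1]$. For $l\ge0$ and $\beta\in F$, the Jordan form gives

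$$\|A^l\Pi_f\|\le K(l+1)^n\lambda^{l/2},\quad |\beta^{\mathrm T}CA^l|\le K(l+1)^n(\tau\sqrt\lambda)^l|\beta|,\quad \|A^{-l}\Pi_s\|\le K(l+1)^n(\tau/\sqrt\lambda)^l \tag{8}$$

where the inverse is taken on the range of $\Pi_s$.

Fix $t$ and omit it from $P$, $R$ and $\tilde\theta$. Index signals by their *age* $k\ge0$, so that $x_k=x(t-k)$, and similarly for the others. For $k<t$ put

$$\psi_k=\varphi_k,\qquad v_k=\varphi_k^{\mathrm T}[\theta(t)-\theta(t-k-1)]-e(t-k)$$

To treat the initial condition as data, let $\psi_t,\dots,\psi_{t+d-1}$ be the columns of $R^{1/2}(0)$, scaled so that $\mu\sum_{k=t}^{t+d-1}\lambda^k\psi_k\psi_k^{\mathrm T}=\lambda^tR(0)$. Put $\psi_k=0$ for larger $k$, and $v_k=\psi_k^{\mathrm T}[\theta(t)-\hat\theta(0)]$ for $k\ge t$.

Write $\langle f,g\rangle=\mu\sum_k\lambda^kf_kg_k$, and let $|\cdot|_\lambda$ be the associated norm. Then (1)–(3) give

$$\beta^{\mathrm T}R\beta=|\beta^{\mathrm T}\psi|_\lambda^2,\qquad \langle\beta^{\mathrm T}\psi,\ \tilde\theta^{\mathrm T}\psi-v\rangle=0\qquad\forall\beta\in\mathbb R^d \tag{9}$$

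Consequently

$$|\tilde\theta^{\mathrm T}\psi|_\lambda\le|v|_\lambda,\qquad |\tilde\theta|\le\|P\|^{1/2}|v|_\lambda \tag{10}$$

Every moment of $|v|_\lambda$ is bounded in $t$.

We study the event that $\|P\|$ is about $\lambda^{-N}$, for a large integer $N$. Put

$$\varepsilon=\lambda^{N/2},\qquad\text{so that}\qquad q^N=\varepsilon^\kappa,\quad |a|^N=\varepsilon^{\omega_a}$$

Let $0<\delta<\frac12$ and $N_1=\lfloor(1-\delta)N\rfloor$. Except in Section 4, $U\lesssim V$ means $U\le K\varepsilon^{-c\delta}V$. Here $K$ may depend on $\delta$ but $c$ may not, and neither depends on $N$ or $t$. In particular, powers of $N$ can be ignored.

The first lemma says that a large $P$ comes from a long pause, interrupted only by a few small inputs. Its proof is in Appendix I.

**Lemma 1**

Assume (I), (N) and (S), and fix $\delta$ and $M>0$. There is an integer $L$ with the following property. For all large $N$ and all $t$ there is an event $\mathcal B_N$ with $\Pr(\mathcal B_N)\le K\varepsilon^M$, outside which $\|P\|\ge\lambda^{-N}$ implies:

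(i) $t>N_1+n$, and fewer than $L$ of the ages $0,\dots,N_1$ are active;

(ii) $|\eta_k|+|x_k|+|\psi_k|+|v_k|\lesssim(k+1)^3$ for all $k\ge0$;

(iii) $|\eta_k|\lesssim\lambda^{(N-k)/2}$ for $j\le k<N_2$. Here $j$ and $N_2$ are the smallest and the largest $k$ such that $k,\dots,k+n-1$ are all silent ages in $[0,N_1]$.

Let $\mathcal S_N$ be the event that fewer than $L$ of the ages $0,\dots,N_1$ are active. Summing over their positions gives

$$\Pr(\mathcal S_N)\le(N+2)^Lq^{N_1-L}\lesssim\varepsilon^\kappa \tag{11}$$

On $\mathcal S_N$ we have $j\le Ln$ and $N_2\ge N_1-Ln$, so $\lambda^{N_2/2}\lesssim\varepsilon$.

Let $k_1$ be the smallest active age not less than $j$, and put $h=\min(k_1,N_2)$. The ages $j,N_2,k_1,h$ are functions of $s$ alone. If $j\ge1$, then age $j-1$ is active and marks the end of the pause, and we put $u=\eta_{j-1}$. If $j=0$, put $u=1$.

## 3. TRACKING ERROR BOUNDS

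For $\xi=(\xi_0,\dots,\xi_{m-1})$, let $T(\xi)$ be the lower triangular Toeplitz matrix with first column $\xi$. Cramer's rule gives

$$\|T(\xi)^{-1}\|\le K|\xi|^{m-1}|\xi_0|^{-m} \tag{12}$$

These matrices describe both the onset and the Jordan blocks of $A$.

For a pole $a$, controllability shows that the vectors $E_i=(A-aI)^i\Pi_aB$, $0\le i<m_a$, form a basis of the range of $\Pi_a$. Let $\xi(x)$ be the coordinates of $\Pi_ax$ in this basis. Then column $l$ of $T(\xi(x))$, counting from zero, holds the coordinates of $(A-aI)^l\Pi_ax$. Moreover $\xi_0(Ax)=a\xi_0(x)$ and $\xi_0(B)=1$.

On $\mathcal S_N$ define

$$Y_a=(k_1+1)^{4n^2}|a|^{-k_1}\Big|\sum_{i\ge0}a^i\eta_{k_1+i}\Big|^{-m_a},\qquad Y=\sum_{a\ \mathrm{slow}}Y_a \tag{13}$$

The next lemma is a pathwise bound. It shows that the three sources of error add up and do not multiply.

**Lemma 2**

Suppose that $\lambda^{-N}\le\|P\|<\lambda^{-N-1}$ and that (i)–(iii) of Lemma 1 hold. Then

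$$|\tilde\theta|\lesssim Y+|u|^{-r}+\tau^h/\varepsilon\quad\text{if } r\ge1,\qquad\qquad |\tilde\theta|+\|P\|^{1/2}\lesssim Y\quad\text{if } r=0$$

*Proof.* Let $\vartheta$ be a vector with $|\vartheta^{\mathrm T}\psi|_\lambda\lesssim1$. By (10) and (ii), $\tilde\theta$ is such a vector. Then $|\vartheta|\lesssim1/\varepsilon$, and $|\vartheta^{\mathrm T}\varphi_k|\lesssim1$ for $k\le j+n$.

*Step 1: the slow modes.* Since the ages $j,\dots,j+n-1$ are silent, $\varphi_{j+n-i}=CA^ix_{j+n}$ for $0\le i\le n$. By the Cayley–Hamilton theorem, any complex polynomial $\pi(A)$ is a combination of $I,\dots,A^{n-1}$ with coefficients at most $K\|\pi(A)\|$. Hence

$$|\vartheta^{\mathrm T}C\pi(A)x_{j+n}|\lesssim\|\pi(A)\| \tag{14}$$

The matrices $\Pi_a$ and $A^{-l}\Pi_s$ are polynomials in $A$.

Take $\pi(A)=(A-aI)^l\Pi_a$ for a slow pole $a$. Then (14) shows that the row vector $(\vartheta^{\mathrm T}CE_i)_i\,T(\xi(x_{j+n}))$ has norm $\lesssim1$. Since $x_{j+n}=A^{k_1-j-n}x_{k_1}$, we have

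$$|\xi(x_{j+n})|\lesssim(k_1+1)^{n+3}|a|^{k_1},\qquad |\xi_0(x_{j+n})|\ge|a|^{k_1}\Big|\sum_{i\ge0}a^i\eta_{k_1+i}\Big|$$

Thus (12) gives $|\vartheta^{\mathrm T}CE_i|\lesssim Y_a$, and so $|\vartheta^{\mathrm T}C\Pi_s|\lesssim Y$.

If $r=0$, then $F=\{0\}$ and hence $|\vartheta|\lesssim Y$. Apply this to $\tilde\theta$, and to a leading eigenvector of $P$ of length $\|P\|^{1/2}$. This proves the second assertion. From now on $r\ge1$ and $\vartheta=\tilde\theta$.

*Step 2: the onset.* Remove the inputs of age less than $j$ by putting $z_k=\sum_{i\ge\max(k,k_1)}A^{i-k}B\eta_i$. Then $x_k=z_k$ for $k\ge j$, while

$$x_k=z_k+\sum_{i=k}^{j-1}A^{i-k}B\eta_i,\qquad z_k=A^{j+n-k}x_{j+n},\qquad k<j \tag{15}$$

Write $f_i=\vartheta^{\mathrm T}CA^iB$ and $j^*=\min(j,r)$. By (14), $|\vartheta^{\mathrm T}Cz_k|\lesssim1$ for $k<j$. Applying $\vartheta^{\mathrm T}C$ to (15) at $k=j-1,\dots,j-j^*$ therefore gives

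$$|T(\eta_{j-1},\dots,\eta_{j-j^*})\,(f_0,\dots,f_{j^*-1})^{\mathrm T}|\lesssim1$$

By (12), $|f_i|\lesssim|u|^{-r}$ for $i<j^*$.

Using (S2), define $\beta\in F$ by

$$\beta^{\mathrm T}CA^iB=0\quad(i<j^*),\qquad \beta^{\mathrm T}CA^iB=f_i\quad(j^*\le i<r)$$

Then $|\beta|\le K|\vartheta|\lesssim1/\varepsilon$. Put $\vartheta'=\vartheta-\beta$. By (S)(a), $\vartheta'$ is determined linearly by $\vartheta'^{\mathrm T}C\Pi_s$ and the numbers $\vartheta'^{\mathrm T}CA^iB$, $i<r$. Hence

$$|\vartheta'|\lesssim W:=Y+|u|^{-r}$$

If $j\ge r$, then $\beta=0$ and the proof is finished.

*Step 3: the directions not reached by the onset.* Let $j<r$. By (15), $\beta^{\mathrm T}\varphi_k=\beta^{\mathrm T}Cz_k$ for all $k$. In the sum defining $z_k$, use (8) together with (iii) for $i<N_2$ and (ii) for $i\ge N_2$. This gives

$$\lambda^{k/2}|\Pi_fz_k|\lesssim\varepsilon,\qquad \lambda^{k/2}|\beta^{\mathrm T}\varphi_k|\lesssim\varepsilon\,\tau^{\max(h-k,0)}|\beta|,\qquad 0\le k\le N_2 \tag{16}$$

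We claim that

$$\lambda^{k/2}|v_k-\vartheta'^{\mathrm T}\varphi_k|\lesssim\tau^k+\varepsilon W,\qquad 0\le k\le N_2 \tag{17}$$

The term $v_k$ is covered by (ii), because $\sqrt\lambda\le\tau$. For $k\le j+n$, both $\vartheta^{\mathrm T}\varphi_k$ and $\beta^{\mathrm T}\varphi_k$ are $\lesssim1$, and $\tau^k$ is bounded below.

For $k>j+n$, the fast part of $x_k$ contributes $\lesssim\varepsilon W$ by (16). The slow part is

$$\Pi_sx_k=A^{-(k-j-n)}\Pi_sx_{j+n}-\sum_{i=j+n}^{k-1}A^{-(k-i)}\Pi_sB\eta_i$$

On the first term $\vartheta'^{\mathrm T}C$ agrees with $\vartheta^{\mathrm T}C$, so by (14) and (8) this term contributes $\lesssim\tau^k$. By (8) and (iii), the sum contributes $\lesssim\varepsilon W$. This proves (17).

Finally, (9) gives $\beta^{\mathrm T}R\beta=\langle\beta^{\mathrm T}\psi,\ v-\vartheta'^{\mathrm T}\psi\rangle$. Use (16) and (17) for $k\le N_2$, and (ii) for $k>N_2$. We obtain

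$$\lambda\varepsilon^2|\beta|^2\le\beta^{\mathrm T}R\beta\lesssim\varepsilon|\beta|(\tau^h+\varepsilon W)+\varepsilon^2|\beta|(1+W)$$

Since $\varepsilon\le\tau^h$, it follows that $|\beta|\lesssim\tau^h/\varepsilon+W$. □

The moments of $Y_a$ are estimated in Appendix II.

**Lemma 3**

Assume (I) and (S). If $a$ is slow and $0<\alpha<\min(\nu_a/m_a,\ \kappa/\omega_a)$, then

$$E[Y_a^\alpha;\mathcal S_N]\lesssim\varepsilon^{\kappa-\alpha\omega_a}$$

**Theorem 1**

Let the regressors be given by (4), and assume (I), (N) and (S). Then

(i) $\sup_tE|\tilde\theta(t)|^p<\infty$ for $0<p<p^*$;

(ii) $\sup_tE\|P(t)\|^{p/2}<\infty$ for $0<p<p_P$.

*Proof.* Split the expectations over the events $\mathcal L_N=\{\lambda^{-N}\le\|P\|<\lambda^{-N-1}\}$. By (10), all levels below a fixed one contribute a bounded amount in total.

Take $M=2p+2$ in Lemma 1. By (10) and the Schwarz inequality, $\mathcal L_N\cap\mathcal B_N$ contributes at most $K\varepsilon$, which is summable in $N$. Let $\mathcal G_N=\mathcal L_N\setminus\mathcal B_N$, a subset of $\mathcal S_N$.

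By (11), $E[\|P\|^{p/2};\mathcal G_N]\lesssim\varepsilon^{\kappa-p}$. For $p<\kappa$ and small $\delta$ this is summable. This proves (ii) when $r\ge1$.

Now let $p<p^*$. On $\mathcal G_N$, Lemma 2 and (10) give $\varepsilon|\tilde\theta|\lesssim\sum\min(1,X)$. Here $X$ runs over the variables $\varepsilon Y_a$ and, if $r\ge1$, also over $\varepsilon|u|^{-r}$ and $\tau^h$. When $r=0$, the same bound holds for $\varepsilon\|P\|^{1/2}$. It suffices to show for each $X$ that

$$E[\min(1,X)^p;\mathcal G_N]\lesssim\varepsilon^{p'}\quad\text{for some } p'>p \text{ not depending on }\delta \tag{18}$$

For then a small enough $\delta$ makes the contributions summable. We use the inequality $\min(1,X)^p\le X^\alpha$, valid for $0<\alpha\le p$.

*The case $X=\varepsilon|u|^{-r}$.* If $\alpha<1/r$, the bounded density gives $E[|u|^{-r\alpha}\mid s]\le K$. By (11) we get the exponent $p'=\kappa+\alpha$. Take $\alpha=p$ if $p<1/r$, and $\alpha$ just below $1/r$ otherwise. Since $p<\kappa+1/r$, we have $p'>p$.

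*The case $X=\tau^h$.* If $h<N_2$, then age $h$ is active and (iii) requires $|\zeta_h|\lesssim\lambda^{(N-h)/2}$. Hence $\Pr(\mathcal G_N\mid s)\lesssim\lambda^{(N-h)/2}$ on $\mathcal S_N$. This bound is trivially true when $h=N_2$. The left side of (18) is therefore

$$\lesssim\varepsilon^\kappa\max_{0\le k\le N}\lambda^{(N-k)/2}\tau^{kp}=\varepsilon^{\kappa+\min(1,\Delta p)}$$

The exponent exceeds $p$, because $p<\kappa+1$ and $p(1-\Delta)<\kappa$.

*The case $X=\varepsilon Y_a$.* Note that $p<\kappa/(1-\Delta)\le\kappa/\omega_a$. Take $\alpha=p$ if $p<\nu_a/m_a$, and $\alpha$ just below $\nu_a/m_a$ otherwise. Lemma 3 gives $p'=\kappa+\alpha(1-\omega_a)$, which exceeds $p$ in both cases. □

## 4. DIVERGENCE ABOVE THE CRITICAL ORDER

We now construct, for each entry of (6), an event on which the error is large. The first step is to prescribe the state at the beginning of a pause. The following lemma is proved in Appendix III.

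**Lemma 4**

Assume (I). There are constants $c,K$ and a ball $\mathcal D\subset\mathbb R^n$, centred at the origin, with the following property. Let $D\subset\mathcal D$ be a Borel set and let $t\ge N+K$. Prescribe which of the ages $0,\dots,N-1$ are active, at most two being so. Then with probability at least $c\,q^N\operatorname{vol}(D)$ this pattern occurs and

$$x_N\in D,\qquad \sum_{k\ge N}\lambda^k|\psi_k|^2\le K\lambda^N$$

This event is independent of $\zeta_0,\dots,\zeta_{N-1}$.

We also need a converse to (12). For $m\ge2$, the corner entry of $T(\xi)^{-1}$ is $\pm[\xi_1^{m-1}+O(\xi_0)]/\xi_0^m$ when $\xi$ is bounded. Suppose that $\xi$ is bounded, $\xi_0$ is small, and $|\xi_1|\ge c$ if $m\ge2$. Then the least singular value satisfies

$$c|\xi_0|^m\le\sigma_{\min}(T(\xi))\le K|\xi_0|^m \tag{19}$$

**Theorem 2**

Under the assumptions of Theorem 1,

(i) if $p>p^*$, then $E|\tilde\theta(t)|^p\ge e^{ct}$ for all large $t$;

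(ii) if $p>p_P$, then $E\|P(t)\|^{p/2}\ge e^{ct}$ for all large $t$.

*Proof.* In this proof $\lesssim$, $\gtrsim$ and $\approx$ ignore only constants and powers of $N$. We take $N$ as large as Lemma 4 permits, so that $t-N$ is bounded.

Put $\Gamma=\max_{0\le k\le2n}|P\varphi_k|$. Replacing $e(t-k)$ by an independent copy $e'$ preserves the law of $\tilde\theta$, and changes $\tilde\theta$ by $\mu\lambda^kP\varphi_k[e(t-k)-e']$. By (N), it follows that $E|\tilde\theta|^p\ge cE\Gamma^p$.

Call $g\in\mathbb C^d$ *admissible* if it is a combination of $\varphi_0,\dots,\varphi_{2n}$ with bounded coefficients. For such $g$ and any $\beta\in\mathbb C^d$, the Schwarz inequality gives

$$\Gamma\ge c|Pg|\ge c\,\frac{g^*Pg}{|g|}\ge c\,\frac{|\beta^{\mathrm T}g|^2}{|g|\,|\beta^{\mathrm T}\psi|_\lambda^2} \tag{20}$$

If $j\le n$ and the ages $j,\dots,j+n-1$ are silent, then $C\pi(A)x_{j+n}$ is admissible whenever $\pi(A)$ is bounded, by the Cayley–Hamilton theorem.

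In each case below we work on the event of Lemma 4. There the ages $k\ge N$ contribute at most $K\varepsilon^2|\beta|^2$ to $|\beta^{\mathrm T}\psi|_\lambda^2$.

*Onset.* Suppose that $r\ge1$, and take $D=\mathcal D$. Let age $r-1$ be active, with $\varepsilon^{1/r}\le\zeta_{r-1}\le2\varepsilon^{1/r}$. If $r\ge2$, let age $r-2$ be active, with $c\le\zeta_{r-2}\le2c$ for a small fixed $c$. Let all other ages below $N$ be silent. This has probability $\gtrsim\varepsilon^{\kappa+1/r}$.

By (19), the matrix $T=T(\eta_{r-1},\dots,\eta_0)$ has least singular value $\sigma\approx\varepsilon$. Choose real unit vectors $f,\ell$ with $Tf=\sigma\ell$ and $T^{\mathrm T}\ell=\sigma f$. With $z_k=A^{N-k}x_N$, we have

$$\varphi_{r-1-l}-Cz_{r-1-l}=\sum_{i=0}^{r-1}T_{li}\,CA^iB,\qquad 0\le l<r$$

The left sides are admissible. Multiplying by $\ell_l$ and summing shows that $g=\sigma\sum_if_iCA^iB$ is admissible.

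By (S2), choose $\beta\in F$ with $\beta^{\mathrm T}CA^iB=f_i$ for $i<r$. Then $\beta^{\mathrm T}g=\sigma$ and $|g|\le K\sigma$. The two inputs contribute $\sigma\ell_l$ to $\beta^{\mathrm T}\varphi_{r-1-l}$, and (8) gives $\lambda^{k/2}|\beta^{\mathrm T}Cz_k|\lesssim\varepsilon$ for $k\le N$. Hence $|\beta^{\mathrm T}\psi|_\lambda\lesssim\varepsilon$, and (20) gives $\Gamma\gtrsim1/\varepsilon$. Therefore

$$E\Gamma^p\gtrsim\varepsilon^{\kappa+1/r-p}$$

*Free decay.* Suppose that $\Delta<1$, and let $a$ be a visible pole with $|1-\omega_a|=\Delta$. By (S1) or the definition of visibility, there is a $\beta$ with $\beta^{\mathrm T}C\Pi_a\ne0$ and $\beta^{\mathrm T}C\Pi_{a'}=0$ for every slow $a'\ne a$. Let $l$ be the largest integer for which the form $\beta^{\mathrm T}C(A-aI)^l\Pi_a$ is non-zero. Let $D$ be a fixed set of positive volume on which this form is bounded away from zero.

Let all ages below $N$ be silent, and put $g=C(A-aI)^l\Pi_ax_n$. Since $x_k=A^{N-k}x_N$ for $k\le N$,

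$$|\beta^{\mathrm T}g|\ge c|a|^N,\qquad |g|\lesssim|a|^N,\qquad |\beta^{\mathrm T}\psi|_\lambda^2\lesssim\max(|a|^{2N},\lambda^N)$$

By (20), $\Gamma\gtrsim\varepsilon^{\omega_a-2\min(\omega_a,1)}=\varepsilon^{-(1-\Delta)}$. Therefore

$$E\Gamma^p\gtrsim\varepsilon^{\kappa-p(1-\Delta)}$$

*Cancellation.* Let $a$ be slow, with coordinates $\xi$ as in Section 3, and put $\varrho=\varepsilon^{(1-\omega_a)/m_a}$. Let $D$ consist of the $x\in\mathcal D$ with $\varrho\le|\xi_0(x)|\le2\varrho$ and, if $m_a\ge2$, with $|\xi_1(x)|\ge c$.

For real $a$, the $\xi_i$ are independent real forms. For non-real $a$, we have $m_a=1$, and the real and imaginary parts of $\xi_0$ are independent forms. Hence $\operatorname{vol}(D)\ge c\varrho^{\nu_a}$. Let all ages below $N$ be silent.

Let $J$ be the Jordan block defined by $\xi(Ax)=J\xi(x)$. It is lower triangular Toeplitz, and $\|J^l\|\le K(|l|+1)^n|a|^l$ for all integers $l$. By (19), the matrix $T=T(\xi(x_n))=J^{N-n}T(\xi(x_N))$ has least singular value $\sigma\approx|a|^N\varrho^{m_a}=\varepsilon$.

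Choose unit vectors $f,\ell$ with $T\ell=\sigma f$ and $f^*T=\sigma\ell^*$. The vector

$$g=C\sum_l\ell_l(A-aI)^l\Pi_ax_n=\sigma C\sum_if_iE_i$$

is admissible. By (S1), there is a bounded $\beta\in\mathbb C^d$ with $\beta^{\mathrm T}C\Pi_sx=f^*\xi(x)$ for all $x$. Then $\beta^{\mathrm T}g=\sigma$ and $|g|\le K\sigma$.

For $k\le N$ we have $\xi(x_k)=TJ^{n-k}(1,0,\dots,0)^{\mathrm T}$, and so

$$|\beta^{\mathrm T}C\Pi_sx_k|\le\sigma\|J^{n-k}\|\lesssim\varepsilon\lambda^{-k/2}$$

By (8), the fast part obeys the same bound. Hence $|\beta^{\mathrm T}\psi|_\lambda\lesssim\varepsilon$ and $\Gamma\gtrsim1/\varepsilon$. Therefore

$$E\Gamma^p\gtrsim\varepsilon^{\kappa+\nu_a(1-\omega_a)/m_a-p}$$

If $p>p^*$, one of these three exponents is negative. This proves (i).

For (ii) with $r\ge1$, let all ages below $N$ be silent and take a unit vector $\beta\in F$. Then $\beta^{\mathrm T}R\beta\lesssim\varepsilon^2$, so $E\|P\|^{p/2}\gtrsim\varepsilon^{\kappa-p}$. For $r=0$, choose $p'\in(p^*,p)$. By (10) and Hölder's inequality, $E|\tilde\theta|^{p'}\le K(E\|P\|^{p/2})^{p'/p}$, and (i) applies. □

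Combining the two theorems for the delay line gives the following.

**Corollary 1**

Assume (I) and (N). Let $\varphi(t)$ hold the last $d$ outputs of a stable rational filter $G$ with $G(0)\ne0$, driven by $\eta$. Let $\rho$ be the largest pole modulus, and suppose that $\rho^2\le\lambda$. Then

$$p^*=\min\Big\{\frac{2\log q}{\log\lambda}+\frac1d,\quad \frac{\log q}{\log(\lambda/\rho)}\Big\}$$

where the second entry is omitted if $\rho\le\lambda$. The mean $E\|P(t)\|$ is bounded for $\lambda>q$ and diverges for $\lambda<q$. The mean square error is bounded for $\lambda>\lambda_c$ and diverges for $\lambda<\lambda_c$, where

$$\lambda_c=\max\{q^{2d/(2d-1)},\ \rho\sqrt q\}$$

*Proof.* There are no slow poles, so (S) holds with $r=d$, and all non-zero poles are visible. If $\rho\le\lambda$, then $\Delta=1$. Otherwise $1-\Delta=2\log(\lambda/\rho)/\log\lambda$. Now compare $p^*$ and $p_P=\kappa$ with 2. □

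### Remarks and discussion

(a) Take $G=1$. Let $T_m=1/\log(1/\lambda)$ measure the memory of the algorithm and $T_p=1/\log(1/q)$ the length of a pause. The mean square bound in Theorem 3 of Reference 1 needs a moment of $\|P(t)\|$ of order above 2, and hence $T_m>2T_p$. The mean of $\|P(t)\|$ has its critical point at $T_m=T_p$. The mean square error has its critical point at

$$T_m=\Big(1-\frac1{2d}\Big)T_p$$

Error moments of order at most $1/d$ are bounded for every forgetting factor.

(b) We always have $p^*\ge\kappa$, with equality exactly when a visible pole has modulus $\sqrt\lambda$. For a Laguerre model of order $d$ with real pole $a$, write $\omega=\omega_a$. Then (6) becomes

$$p^*=\begin{cases}\kappa+1/d,&|a|\le\lambda\\ \min\{\kappa+1/d,\ \kappa/(2-\omega)\},&\lambda<|a|\le\sqrt\lambda\\ \min\{\kappa+(1-\omega)/d,\ \kappa/\omega\},&\sqrt\lambda<|a|<1\end{cases}$$

As $|a|$ increases, the critical order falls from $\kappa+1/d$ to $\kappa$, and then rises back towards $\kappa+1/d$.

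(c) For $r\ge1$, the threshold $\lambda^p=q$ for $E\|P(t)\|^p$ agrees with the one suggested by the scalar example of Reference 1. For $r=0$, the slow modes supply excitation during a pause, and the threshold is strictly better. That improvement uses the stationarity of $x$. If $x(0)=0$, then $P(t)=\lambda^{-t}P(0)$ with probability at least $cq^t$.

(d) The proof of Theorem 1 uses only the moment bounds in (N). It therefore also covers coloured or biased disturbances, and disturbances that depend on the input.

## 5. CONCLUSIONS

Under (I), (N) and (S), formula (6) separates the bounded moments of the tracking error from the exponentially growing ones. The drift rate $\gamma$ and the noise level do not enter it. When $r\ge1$, the critical order of the $P$-matrix depends only on $q$ and $\lambda$. That of the error also reflects the number of taps and the moduli of the poles, and for slow poles their multiplicities and whether they are real.

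We have not decided the boundary case $p=p^*$. Nor have we treated several inputs, repeated non-real slow poles, or models that fail the rank condition, such as those with more slow poles than parameters.

## APPENDIX I: PROOF OF LEMMA 1

First put into $\mathcal B_N$ the event that one of $|\zeta_k|$ (for $k\ge0$) or $|e(t-k)|$, $|w(t-k)|$ (for $0\le k<t$) exceeds $\varepsilon^{-\delta}(k+1)$. By Markov's inequality this has probability at most $K\varepsilon^M$. Outside it, (ii) holds.

Suppose that $\|P\|\ge\lambda^{-N}$. Since $\|P\|\le\lambda^{-t}\|P(0)\|$, we have $t>N_1+n$ for large $N$. There is also a unit vector $\beta$ with $|\beta^{\mathrm T}\varphi_k|\le K\lambda^{(N-k)/2}$ for all $k<t$.

Write $\det(zI-A)=\sum_{i=0}^nc_iz^{n-i}$. The Cayley–Hamilton theorem gives

$$\sum_{i=0}^nc_ix_{k+i}=\sum_{i=0}^{n-1}B_i\eta_{k+i},\qquad B_i=\sum_{l=0}^ic_lA^{i-l}B$$

The $B_i$ form a basis and $C$ has full row rank, so $\max_i|\beta^{\mathrm T}CB_i|\ge c$. After normalization we obtain numbers $b_i$ with $\max_i|b_i|=1$ and

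$$\Big|\sum_{i=0}^{n-1}b_i\eta_{k+i}\Big|\le K\lambda^{(N-k)/2}\le K\varepsilon^\delta,\qquad 0\le k\le N_1 \tag{21}$$

*Proof of (i).* Choose an $\varepsilon^{3\delta}$-net, with at most $K\varepsilon^{-3n\delta}$ points, in the set $\{b:\max_i|b_i|=1\}$. For large $N$, the bound $K\varepsilon^\delta$ in (21) remains valid, with a larger $K$, when $b$ is replaced by the nearest net point $b'$.

Let $L=(l+1)n$, and condition on a sequence $s$ with at least $L$ active ages in $[0,N_1]$. Select $l$ active ages in $[n,N_1]$ that are at least $n$ apart. Fix $b'$ and an index $i_0$ with $|b'_{i_0}|=1$. For each selected age $k'$, the inequality with $k=k'-i_0$ contains $\zeta_{k'}$ with coefficient $\pm1$, and contains no other selected amplitude.

Conditioning also on the unselected amplitudes, all $l$ inequalities hold with probability at most $(K\varepsilon^\delta)^l$. The union over the net has probability at most $K\varepsilon^{(l-3n)\delta}$. Choose $l$ with $(l-3n)\delta\ge M$, and add this event to $\mathcal B_N$.

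*Proof of (iii).* Put $\bar\eta_k=\lambda^{(k-N)/2}\eta_k$ for $j\le k<N_2$, and $\bar\eta_k=0$ for all other integers $k$. Because of the silent runs starting at $j$ and at $N_2$, (21) gives

$$|(\bar b(S)\bar\eta)_k|\le K\quad\forall k\in\mathbb Z,\qquad \bar b(z)=\sum_ib_i\lambda^{-i/2}z^i$$

where $(Sf)_k=f_{k+1}$.

If $f$ is supported on at most $N+2n$ consecutive integers and $z\in\mathbb C$, then

$$\max(1,|z|)\max_k|f_k|\le(N+2n)\max_k|f_{k+1}-zf_k|$$

This follows by solving the recursion forwards if $|z|\le1$ and backwards otherwise.

Factor $\bar b(z)=b^\circ\prod_l(z-z_l)$. Some coefficient of $\bar b$ has modulus at least 1, so $|b^\circ|\prod_l\max(1,|z_l|)\ge2^{-n}$. Applying the last display to each factor gives $|\bar\eta_k|\le K(N+2n)^n$, which is (iii). □

## APPENDIX II: PROOF OF LEMMA 3

Write $Z=\sum_{i\ge0}a^i\eta_{k_1+i}$. Since $\zeta(t)$ has a bounded density,

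$$\sup_{y\in\mathbb R}E|\zeta(t)+y|^{-\alpha'}<\infty,\qquad 0<\alpha'<1 \tag{22}$$

Also $q|a|^{-\alpha}<1$, because $\alpha<\kappa/\omega_a$.

*Real $a$.* Given $s$, the variable $Z$ is $\zeta_{k_1}$ plus an independent term. As $\alpha m_a<1$, (22) gives

$$E[Y_a^\alpha\mid s]\le K(k_1+1)^c|a|^{-\alpha k_1}$$

On $\mathcal S_N\cap\{k_1=k\}$, all but fewer than $L$ of the ages up to $N_1$ are silent, and so are all ages strictly between $N_1$ and $k$. As in (11), this event has probability $\lesssim q^{\max(k,N)}$. Hence

$$E[Y_a^\alpha;\mathcal S_N]\lesssim\sum_kq^{\max(k,N)}(k+1)^c|a|^{-\alpha k}\lesssim q^N|a|^{-\alpha N}=\varepsilon^{\kappa-\alpha\omega_a}$$

*Non-real $a$.* Here $m_a=1$ and $\alpha<2$. Let $\phi=\arg a$, and call an integer $l$ *transversal* if $|\sin l\phi|\ge\frac12|\sin\phi|$. Of any two consecutive integers at least one is transversal, since $|\sin\phi|\le|\sin l\phi|+|\sin(l+1)\phi|$. Let $k_2$ be the smallest active age above $k_1$ for which $k_2-k_1$ is transversal.

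We have $|Z|^{-\alpha}\le|\operatorname{Re}Z|^{-\alpha/2}|\operatorname{Im}Z|^{-\alpha/2}$. The imaginary part does not involve $\zeta_{k_1}$, and contains $\zeta_{k_2}$ with a coefficient of modulus at least $c|a|^{k_2-k_1}$. Integrating first over $\zeta_{k_1}$ and then over $\zeta_{k_2}$, we get from (22)

$$E[Y_a^\alpha\mid s]\le K(k_1+1)^c|a|^{-\alpha(k_1+k_2)/2}$$

On $\mathcal S_N\cap\{k_1=k,\ k_2=l\}$ the silences counted in the real case occur. In addition, a prescribed set of ages between $\max(k,N_1)$ and $l$ is silent, and this set contains half of those ages, up to a bounded number. The event therefore has probability $\lesssim q^{[\max(k,N)+\max(l,N)]/2}$. Hence

$$E[Y_a^\alpha;\mathcal S_N]\lesssim\Big(\sum_kq^{\max(k,N)/2}(k+1)^c|a|^{-\alpha k/2}\Big)^2\lesssim\varepsilon^{\kappa-\alpha\omega_a}$$

□

## APPENDIX III: PROOF OF LEMMA 4

Choose $c_0>0$ such that the density of $\zeta(t)$ is bounded below on $[-c_0,c_0]$. By controllability, the image of the cube $[-c_0,c_0]^n$ under the bijection $(\zeta_i)\mapsto\sum_{i<n}A^iB\zeta_i$ contains a ball centred at the origin. Call this ball $2\mathcal D$.

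By stationarity there is a $K_0$ such that, for each age $k_0$, the inequality $\sum_{k\ge0}\lambda^k|x_{k_0+k}|^2\le K_0$ has probability at least $\frac12$. Choose $l$ so large that $|x|^2\le K_0$ implies $A^{n+l}x\in\mathcal D$, and take $k_0=N+n+l$.

Require this inequality. Require also that the ages $N+n,\dots,k_0-1$ be silent, and that the ages $N,\dots,N+n-1$ be active with amplitudes in $[-c_0,c_0]$. All four transition probabilities of $s$ are positive, so this pattern has conditional probability at least $c$, given the older inputs. On this event

$$x_N=A^{n+l}x_{k_0}+\sum_{i<n}A^iB\zeta_{N+i}$$

Hence the law of $x_N$, restricted to the event, dominates a multiple of Lebesgue measure on $\mathcal D$. The states of ages $N,\dots,k_0$ are bounded, and the initial condition contributes at most $K\lambda^t$. This gives the required bound on $\sum_{k\ge N}\lambda^k|\psi_k|^2$.

Finally, the prescribed pattern on the ages below $N$ contains at most five transitions other than $0\to0$. Its conditional probability is therefore at least $cq^N$. None of these requirements involves $\zeta_0,\dots,\zeta_{N-1}$. □
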